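# AFFINELY STABLE FRAMES IN THE PLANE. A CHARACTERIZATION BY GENERALIZED CURVELETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a frame of $L_2(\mathbb R^2)$ affinely stable if the $\ell_1$-norm of its coefficients grows by at most a fixed factor under translations and linear maps near the identity, and if every dyadic scale contains a function for which this norm is uniformly comparable to the $L_2$-norm. We prove that a frame is affinely stable if and only if its coefficient norm is equivalent to that of an admissible generalized curvelet frame, whose Fourier transforms are products of an amplitude window and a standard phase window. The frame determines the aspect ratio up to bounded factors. The amplitude windows may change with the scale, and obey an explicit one-dimensional condition.

Every affinely stable frame satisfies an uncertainty inequality between its costs of representing points and straight edges. The frames attaining it up to constants are exactly those equivalent to the curvelets of Blanco-Silva, with aspect ratios comparable on adjacent scales. If the coefficients of all translates of a disc in a discrete affinely stable frame decay uniformly like $N^{-3/2}$, the frame is equivalent at fine scales to parabolic curvelets.

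## 1. STABLE FRAMES AND CURVELET TRANSFORMS

A curvelet of Candès and Donoho [5] has a Fourier transform which factors in polar coordinates, with angular aperture $\alpha^{-1/2}$ at frequency $\alpha$. Blanco-Silva [1] keeps the product form, replaces the parabolic law by a free aspect-ratio weight $\tau(\alpha)$, and studies the spaces defined by the size of the coefficients. In both works the product form is a design decision. It is natural to ask what other representations could measure the sparsity of an image in a way that survives small changes of viewpoint.

We show that the product form is forced. Theorem 1.1 starts from an arbitrary frame whose $\ell_1$ coefficient norm is stable under translations and small linear maps, and which has one sparse function at each scale. No localization, smoothness or group structure is assumed. The theorem produces an aspect ratio and amplitude windows whose curvelets give an equivalent norm. Within this class, Theorem 2.1 characterizes the curvelets of [1], and Theorem 2.2 singles out the parabolic law.

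Earlier results start from a prescribed type of system. Invariance of parabolic decompositions under changes of variables is due to Smith [20] and to Candès and Demanet [4]. Demanet and Ying [6] arrange wavelets, curvelets, wave atoms and Gabor systems in a two-parameter family. Bytchenkoff and Voigtlaender [3, Theorem 8.1] prove that the corresponding spaces, which include the curvelet spaces of Borup and Nielsen [2], are invariant under linear maps. Theorem 1.1 is a converse to results of this kind. Führ and Koch [10] classify decomposition spaces by their frequency coverings, and Führ and Raisi Tousi [11] determine their symmetries. Grohs and Kutyniok [14] prove sparsity equivalence for systems assumed to be parabolically localized. Here neither a covering nor any localization is given, and both must be extracted from the invariance.

In §1.1 we define the frames and prove that admissible curvelets are stable. In §1.2 we replace an arbitrary stable frame by one with a single generator per scale. The inverse theorem of §1.3 is used in §1.4 to bring these generators to product form.

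### 1.1. Definitions and First Estimates.

**1.1.1. Stable frames.** We identify $\mathbb R^2$ with $\mathbb C$, write $\|f\|$ for the $L_2$-norm, and set $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. The *spectrum* of $f$ is the support of $\hat f$. Let $\mathcal C_R=\{1/R\le|\xi|\le R\}$ and $d^*\xi=d\xi/|\xi|^2$. For $\beta\in\mathbb R^2$ and $A\in GL_2^+(\mathbb R)$, put
$$T_\beta f(x)=f(x-\beta),\qquad D_Af(x)=(\det A)^{1/2}f(A^Tx).$$
Thus $\widehat{D_Af}=(\det A)^{-1/2}\hat f\circ A^{-1}$. A complex number $\zeta\ne0$ is regarded as the matrix of multiplication by $\zeta$.

In one or two variables, $\|G\|_{\mathbb A}$ is the $L_1$-norm of the inverse Fourier transform of $G$. This norm is submultiplicative and dominates $\|G\|_\infty$. It is unchanged by conjugation, affine substitutions, and multiplication by linear exponentials. For functions supported in a fixed ball, it is dominated by the $C^2$-norm.

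**Definition.** A *frame* is a bounded measurable family $\mathcal U=\{u_y\}_{y\in Y}$ in $L_2(\mathbb R^2)$, indexed by a $\sigma$-finite measure space $(Y,\mu)$, with $\int|\langle f,u_y\rangle|^2d\mu\asymp\|f\|^2$. It is *discrete* if $\mu$ is counting measure. Its *coefficient norm* is
$$\|f\|_{\mathcal U}=\int_Y|\langle f,u_y\rangle|\,d\mu(y)\in[0,\infty].\tag{1}$$
Two frames are *equivalent* if their coefficient norms are comparable on $L_2(\mathbb R^2)$. They are *equivalent at fine scales* if this holds for functions with spectrum in $\{|\xi|\ge1\}$.

**Definition.** A frame $\mathcal U$ is *affinely stable*, or simply *stable*, if there are $K>0$ and a neighborhood $\mathcal O$ of the identity matrix such that:

* **(S1)** $\|T_\beta D_Af\|_{\mathcal U}\le K\|f\|_{\mathcal U}$ for all $f\in L_2(\mathbb R^2)$, $\beta\in\mathbb R^2$ and $A\in\mathcal O$.
* **(S2)** For each $n\in\mathbb Z$, some unit vector $g_n$ with spectrum in $\mathcal C_2$ satisfies $\|D_{2^n}g_n\|_{\mathcal U}\le K$.

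If (S2) is required only for $n\ge0$, the frame is *stable at fine scales*.

Write $|f|_n=\|D_{2^n}f\|_{\mathcal U}$. The group $GL_2^+(\mathbb R)$ is connected, and the norm (1) obeys Minkowski's integral inequality. Hence (S1) gives, uniformly in $n$, in $\beta$, and in $A$ ranging over a compact set,
$$|T_\beta D_Af|_n\lesssim|f|_n,\qquad |(m\hat f)^\vee|_n\lesssim\|m\|_{\mathbb A}\,|f|_n.\tag{2}$$
Implied constants may depend on the constants in the hypotheses and on fixed parameters, such as a radius $R$ or a number of derivatives. They never depend on the scale or on the apertures.

*Remark 1.1.* For an orthonormal basis, (S1) says that the matrices of the operators $T_\beta D_A$ are uniformly bounded on $\ell_1$. Condition (S2) then holds as soon as each corona $2^n\mathcal C_{3/2}$ carries a fixed share of the energy of some basis element: apply a smooth frequency cutoff and use (2).

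**1.1.2. Generalized curvelets.** Let $g$ have spectrum in $\mathcal C_2$, and put $c_g=\int|\hat g|^2d^*\xi\asymp\|g\|^2$. Plancherel's theorem in $\beta$ gives the Calderón identity
$$\int_{\mathbb C}\int_{\mathbb R^2}\langle f,T_\beta D_\zeta g\rangle\langle T_\beta D_\zeta g,h\rangle\,d\beta\,d\zeta=c_g\langle f,h\rangle.\tag{3}$$
If $f$ or $h$ has spectrum in $\mathcal C_R$, only $\zeta\in\mathcal C_{2R}$ contribute. For arbitrary $f,g\in L_2(\mathbb R^2)$, define
$$\mathcal N_R(f,g)=\int_{\mathcal C_R}\|\hat f(\zeta\,\cdot)\overline{\hat g}\|_{\mathbb A}\,d^*\zeta\ \asymp\ \int_{\mathcal C_R}\int_{\mathbb R^2}|\langle f,T_\beta D_\zeta g\rangle|\,d\beta\,d\zeta .\tag{4}$$
This quantity is symmetric in $f$ and $g$. We abbreviate $\mathcal N=\mathcal N_4$.

Unit vectors $g_n$, $n\in\mathbb Z$, with spectra in $\mathcal C_2$ *generate* the family
$$\mathcal G=\{D_{2^n}T_\beta D_\zeta g_n:\ n\in\mathbb Z,\ \beta\in\mathbb R^2,\ \zeta\in\mathcal C_4\},$$
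with measure $d\beta\,d\zeta$ on each level $n$. The frame operator of level $n$ is a Fourier multiplier bounded by $c_{g_n}$, equal to $c_{g_n}$ on $2^n\mathcal C_2$, and supported in $2^n\mathcal C_8$. So $\mathcal G$ is a frame, and
$$\|f\|_{\mathcal G}\asymp\sum_n\mathcal N(D_{2^{-n}}f,g_n).\tag{5}$$

Fix an even, nonnegative $V\in C_c^\infty(\mathbb R)$ with support in $[-1,1]$ and $\|V\|=1$. For $0<\tau\le\pi/4$, the *phase window* is $V_\tau(\omega)=\tau^{-1/2}V(\omega/\tau)$. An *amplitude window* is any complex-valued $W\in C_c^\infty(\mathbb R)$ supported in $[1/2,2]$. Define $\gamma[W,\tau]$ by
$$\widehat{\gamma[W,\tau]}(re^{i\omega})=W(r)V_\tau(\omega),\qquad r>0,\ |\omega|\le\pi .$$
The one-dimensional counterpart of (4) is
$$\nu(W,W')=\int_0^\infty\|W(c\,\cdot)\overline{W'}\|_{\mathbb A}\,\frac{dc}{c}.$$

**Definition.** Let $0<\tau_n\le\pi/4$, and let $W_n$ be amplitude windows with $\int|W_n|^2r\,dr=1$. Write $W_n^{[k]}=(\tau_nr\partial_r)^kW_n$. The sequence $(W_n,\tau_n)_{n\in\mathbb Z}$ is *admissible* if
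$$\tau_{n+1}\asymp\tau_n,\qquad \sup_{|n-m|\le j}\nu\big(W_n^{[k]},W_m^{[l]}\big)<\infty\quad\text{for all }j,k,l\ge0.\tag{6}$$
The frame $\Gamma$ generated by $\gamma_n=\gamma[W_n,\tau_n]$ is then an *admissible curvelet frame* with *aspect ratio* $(\tau_n)$.

Fix a real normalized amplitude window $W_\circ$. The choice $W_n=W_\circ$ is admissible whenever $\tau_{n+1}\asymp\tau_n$. We call the resulting frame the *standard curvelet frame* $\Gamma_\tau$.

**1.1.3. Estimates for curvelets.** Fix a real amplitude window $\phi$ with $\sum_n\phi(2^{-n}r)=1$ for $r>0$. Let $P_n$ be the Fourier multiplier with symbol $\phi(2^{-n}|\xi|)$.

**Lemma 1.1.** *Let $\mathcal G$ be generated by $(g_n)$, and let $\mathcal V$ be any frame. Let $b_n$ be the supremum of the $\mathcal V$-norms of the elements of $\mathcal G$ of level $n$. Then*
$$\|f\|_{\mathcal V}\lesssim\sum_nb_n\,\mathcal N(D_{2^{-n}}f,g_n),$$
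*with the convention $\infty\cdot0=0$. If $f$ has spectrum in $2^n\mathcal C_2$, the $n$-th term alone suffices.*

*Proof.* The last assertion follows from (3) and Minkowski's inequality. Apply it to each $P_nf$, and use $\mathcal N(P_0h,g_n)\lesssim\mathcal N(h,g_n)$. ∎

**Lemma 1.2.** *Any two amplitude windows satisfy*
$$\|W\|\,\|W'\|\lesssim\nu(W,W'),\qquad \|W\|^2\|W'\|_{\mathbb A}\lesssim\nu(W,W')\,\|W\|_{\mathbb A}.\tag{7}$$

*Proof.* Let $F_c=W(c\,\cdot)\overline{W'}$, which vanishes unless $1/4\le c\le4$. We have
$$\|F_c\|^2\le\|F_c\|_{\mathbb A}\|F_c\|_{L_1}\lesssim\|F_c\|_{\mathbb A}\|W\|\|W'\|.$$
Since $\int\|F_c\|^2dc/c\asymp\|W\|^2\|W'\|^2$, the first estimate follows. For the second, take $\mathbb A$-norms in
$$\overline{W'(r)}\int_0^\infty|W(c)|^2\frac{dc}c=\int_0^\infty F_c(r)\overline{W(cr)}\,\frac{dc}c.\qquad∎$$

**Lemma 1.3.** *Let $G$ be smooth and supported in $\{re^{i\omega}:1/2\le r\le2,\ |\omega-\omega_0|\le t\}$, where $t\le\pi/4$. Put $G_\omega(r)=G(re^{i\omega})$ for $r>0$, and $G_\omega(r)=0$ for $r\le0$. Then*
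$$\sup_\omega\|G_\omega\|_{\mathbb A}\le\|G\|_{\mathbb A}\lesssim\sum_{j\le2,\ k\le4}\frac1t\int\big\|(tr\partial_r)^j(t\partial_\omega)^kG_\omega\big\|_{\mathbb A}\,d\omega .$$

*Proof.* Restriction to a line does not increase the $\mathbb A$-norm, which gives the first inequality. For the second, take $\omega_0=0$ and call the right-hand side $\Sigma$. Expand $G$ in a Fourier series in $\omega\in[-2t,2t]$ and a Fourier integral in $r$:
$$G(re^{i\omega})=\sum_{l\in\mathbb Z}\int h_l(x)\,\Big[\chi(r,\omega/t)\,e^{i\pi l\omega/(2t)}e^{-2\pi ixr}\Big]dx.$$
Here $\chi$ is a fixed cutoff supported in $[1/4,4]\times[-2,2]$ and equal to one on $[1/2,2]\times[-1,1]$. Four integrations by parts in $\omega$ give
$$\int|h_l(x)|(1+t^2x^2)\,dx\lesssim(1+|l|)^{-4}\Sigma.$$

Multiply the bracket by $e^{2\pi ix\xi_1}$ and pass to the variables $(\xi_1,\xi_2/t)$. Its support now lies in a fixed ball. On that support, the functions $r$, $\omega/t$ and $(r-\xi_1)/t^2=(\xi_2/t)^2/(r+\xi_1)$ have uniformly bounded derivatives. So the bracket has $\mathbb A$-norm $\lesssim(1+|l|+t^2|x|)^2$. Integration in $x$ and summation in $l$ finish the proof. ∎

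Put $\Delta(\tau,\tau')=(\tau/\tau'+\tau'/\tau)^{1/2}$.

**Lemma 1.4.** *Let $\gamma=\gamma[W,\tau]$ and $\gamma'=\gamma[W',\tau']$. For $A$ in a compact subset of $GL_2^+(\mathbb R)$,*
$$\mathcal N(\gamma,\gamma')\gtrsim\Delta(\tau,\tau')\,\nu(W,W'),\tag{8}$$
$$\mathcal N(D_A\gamma,\gamma')\lesssim\Delta(\tau,\tau')\sum_{k,l\le6}\nu\big((\tau r\partial_r)^kW,(\tau'r\partial_r)^lW'\big).\tag{9}$$

*Proof.* Write $\zeta=ce^{i\theta}$. On the ray of angle $\omega$, the function $\hat\gamma(\zeta\,\cdot)\overline{\hat\gamma'}$ equals $V_\tau(\omega+\theta)V_{\tau'}(\omega)W(c\,\cdot)\overline{W'}$. Placing either phase window at its maximum shows that
$$\int\sup_\omega V_\tau(\omega+\theta)V_{\tau'}(\omega)\,d\theta\gtrsim\Delta(\tau,\tau').$$
So (8) follows from Lemma 1.3.

Next write $A^{-1}e^{i\omega}=h(\omega)e^{i\vartheta(\omega)}$. The functions $\log h$, $\vartheta'$ and $1/\vartheta'$ are uniformly smooth. Up to a bounded factor, $G=\widehat{D_A\gamma}(\zeta\,\cdot)\overline{\hat\gamma'}$ satisfies
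$$G_\omega(r)=V_\tau(\vartheta(\omega+\theta))\,V_{\tau'}(\omega)\,W\big(c\,h(\omega+\theta)r\big)\overline{W'(r)}.$$
It vanishes unless $\theta$ lies in a set of measure $\lesssim\tau+\tau'$. It is supported in an arc of half-length $t=\min(C\tau,\tau')$, independent of $c$.

Each derivative occurring in Lemma 1.3 is a combination, with coefficients $O((\tau\tau')^{-1/2})$, of the products
$$\big((\tau r\partial_r)^kW\big)\big(c\,h(\omega+\theta)\,\cdot\big)\ \overline{(\tau'r\partial_r)^lW'},\qquad k,l\le6 .$$
Integrate their $\mathbb A$-norms first against $dc/c$, which removes $h$, and then in $\omega$ and $\theta$. Since $(\tau+\tau')(\tau\tau')^{-1/2}\asymp\Delta(\tau,\tau')$, we obtain (9). ∎

**Proposition 1.1.** *Every admissible curvelet frame $\Gamma$ is stable, and (S2) holds with $g_n=\gamma_n$.*

*Proof.* For $A$ in a compact set, (5), (6) and (9) give
$$\|D_{2^n}D_A\gamma_n\|_\Gamma\asymp\sum_{|m-n|\le C}\mathcal N(D_{2^{n-m}A}\gamma_n,\gamma_m)\lesssim1.$$
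This contains (S2). The norm $\|\cdot\|_\Gamma$ is translation invariant, so $\|D_Ag\|_\Gamma\lesssim1$ for every element $g$ of $\Gamma$. Lemma 1.1 with $\mathcal V=D_A^{-1}\Gamma$ gives (S1). ∎

*Remark 1.2.* Consider the continuous transform of [1], with $\alpha_0=2$ and windows proportional to $W_\circ$ and $V$. Normalize its elements as $\alpha^{-1/2}\gamma_{\alpha\beta\theta}$, with measure $\alpha\,d\beta\,d\theta\,d\alpha$. Suppose $\tau(\alpha)\asymp\tau_n$ on $[2^n,2^{n+1}]$. Then this frame is equivalent to $\Gamma_\tau$.

Indeed, an element of one frame meets in frequency only elements of the other at comparable scales and within an angle $O(\tau_n)$. After rescaling, the product of their Fourier transforms has $\mathbb A$-norm $O(1/\tau_n)$ by Lemma 1.3. So each element of either frame has bounded norm with respect to the other. Lemma 1.1 and the resolution of the identity in [1, Theorem 1.1] give the two inequalities.

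*Remark 1.3.* Other amplitude windows also satisfy (6). One may take normalized multiples of $V((r-1)/\rho_n)$, where $\tau_n\lesssim\rho_n\le1/2$ and $\rho_{n+1}\asymp\rho_n$. These give wave packets as in [3], [6]. One may also take the chirps $W_n(r)=r^{in}W_\circ(r)$ with $\tau_n=\frac\pi4(1+|n|)^{-1}$. Their oscillation cancels in (6), up to the factor $c^{in}r^{i(n-m)}$.

### 1.2. One Generator per Scale.

The next lemma is a change-of-window inequality of the kind used by Feichtinger [8] and by Feichtinger and Gröchenig [9]. We combine it with a counting argument in the spirit of Ramanathan and Steger [18].

**Lemma 1.5.** *Let $f,g,w\in L_2(\mathbb R^2)$, where $g$ has spectrum in $\mathcal C_2$ and $\int_{\mathcal C_8}|\hat w|^2\ge\epsilon^2$. Then*
$$\mathcal N_R(f,g)\lesssim\epsilon^{-2}\,\mathcal N_{32R}(f,w)\,\mathcal N_{32}(g,w).$$

*Proof.* Let $\chi\ge0$ be smooth, equal to one on $\mathcal C_8$, and supported in $\mathcal C_{16}$. Put $E=\int|\hat w|^2\chi\,d^*\xi\gtrsim\epsilon^2$. By the multiplicative invariance of $d^*\eta$,
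$$E\,\hat f(\zeta\xi)\overline{\hat g(\xi)}=\int_{\mathcal C_{32}}\big[\hat f(\zeta\xi)\overline{\hat w(\eta\xi)}\big]\big[\hat w(\eta\xi)\overline{\hat g(\xi)}\big]\chi(\eta\xi)\,d^*\eta .$$
Take $\mathbb A$-norms and integrate over $\zeta\in\mathcal C_R$. The norm of the first bracket depends only on $\zeta/\eta\in\mathcal C_{32R}$, and the estimate follows. ∎

**Proposition 1.2.** *Let the frame $\mathcal U$ satisfy (S1), and let $J\subset\mathbb Z$. For $n\in J$, let $g_n$ be unit vectors with spectra in $\mathcal C_2$ and $\sup_J|g_n|_n<\infty$. Then for each $R\ge4$ and all $f\in L_2(\mathbb R^2)$,*
$$\sum_{n\in J}\mathcal N_R(D_{2^{-n}}f,g_n)\lesssim\|f\|_{\mathcal U}.\tag{10}$$
*In particular, for $n\in J$,*
$$\mathcal N_R(f,g_n)\lesssim|f|_n,\qquad\text{and}\qquad \mathcal N(f,g_n)\asymp|f|_n\ \text{ if $f$ has spectrum in }\mathcal C_2.\tag{11}$$
*If $J=\mathbb Z$, then $\mathcal U$ is equivalent to the frame generated by $(g_n)$. If $J=\{n\ge-3\}$, the equivalence holds at fine scales, whatever the remaining generators.*

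*Proof.* Fix $n\in J$, and write $g=g_n$ and $v_y=D_{2^{-n}}u_y$. For $\beta\in\mathbb R^2$ and $\zeta\in\mathcal C_4$, the coefficients $c_y(\beta,\zeta)=\langle T_\beta D_\zeta g,v_y\rangle$ satisfy
$$|c_y|\lesssim1,\qquad\int|c_y|\,d\mu\lesssim1,\qquad\int|c_y|^2d\mu\gtrsim1.$$
Hence $\mu\{y:|c_y(\beta,\zeta)|>\epsilon\}\ge\epsilon$, with $\epsilon>0$ independent of $n,\beta,\zeta$.

Let $Y_L$ be the set of $y$ such that $|c_y(\beta,\zeta)|>\epsilon$ for some $|\beta|\le L$ and $\zeta\in\mathcal C_4$. Then
$$\epsilon^3L^2\lesssim\int_{Y_L}\int_{\mathcal C_4}\int_{|\beta|\le L}|c_y|^2\,d\beta\,d\zeta\,d\mu\lesssim\mu(Y_L).\qquad\text{(by (3))}$$
Moreover, $Y_L$ is contained in $Y^n=\{y:\int_{2^n\mathcal C_8}|\hat u_y|^2\ge\epsilon^2\}$. Define
$$F_y(h,L)=\int_{\mathcal C_{32R}}\int_{|\beta|\le2L}|\langle T_\beta D_\zeta h,v_y\rangle|\,d\beta\,d\zeta,\qquad a_n(h)=\liminf_{L\to\infty}\frac1{L^2}\int_{Y^n}F_y(h,L)\,d\mu .$$
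By (2), $\int F_y(g,L)\,d\mu\lesssim L^2$ for every $L$. Suppose $a_n(h)<a<\infty$. Along a sequence $L\to\infty$,
$$\int_{Y_L}\big(a^{-1}F_y(h,L)+F_y(g,L)\big)\,d\mu\lesssim L^2\lesssim\mu(Y_L).$$
So some $y_L\in Y_L$ has $F_{y_L}(h,L)\lesssim a$ and $F_{y_L}(g,L)\lesssim1$.

Let $(\beta_L,\zeta_L)$ witness that $y_L\in Y_L$. Along a subsequence, $\zeta_L\to\zeta$ and $T_{-\beta_L}v_{y_L}$ converges weakly to some $w$. Then $|\langle D_\zeta g,w\rangle|\ge\epsilon$, so $\int_{\mathcal C_8}|\hat w|^2\ge\epsilon^2$. Fatou's lemma and (4) give $\mathcal N_{32R}(h,w)\lesssim a$ and $\mathcal N_{32R}(g,w)\lesssim1$. By Lemma 1.5,
$$\mathcal N_R(h,g_n)\lesssim a_n(h).$$

Rescaling $\beta$ and $L$ by $2^{-n}$ shows that
$$a_n(D_{2^{-n}}f)=\liminf_{L\to\infty}\frac1{L^2}\int_{\mathcal C_{32R}}\int_{|\beta|\le2L}\int_{Y^n}|\langle T_\beta D_\zeta f,u_y\rangle|\,d\mu\,d\beta\,d\zeta.$$
Each $y$ lies in $O(\epsilon^{-2})$ of the sets $Y^n$. Summing over $n$ and using (2) proves (10).

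The reverse inequalities come from Lemma 1.1, since $b_n\lesssim|g_n|_n$. For the last assertion, note that levels $n<-3$ do not meet $\{|\xi|\ge1\}$. ∎

### 1.3. An Inverse Theorem in the Time-Frequency Plane.

In this subsection, functions have one variable. For $z\in\mathbb R^2$, $a\in\mathbb R$ and $\sigma>0$, set
$$\Pi_zf(s)=e^{-2\pi iz_2s}f(s-z_1),\qquad\delta_af(s)=e^{-a/2}f(e^{-a}s),\qquad\varphi_\sigma(s)=2^{1/4}\sigma^{-1/2}e^{-\pi s^2/\sigma^2}.$$
Then $\delta_a\Pi_z=\Pi_{H_az}\delta_a$, where $H_az=(e^az_1,e^{-a}z_2)$. Let $Q_\sigma=[-\sigma,\sigma]\times[-1/\sigma,1/\sigma]$. We call the functions $\Pi_z\varphi_\sigma$ *packets*, and put $\|f\|_*=\sup_{z,\sigma}|\langle f,\Pi_z\varphi_\sigma\rangle|$. A Gaussian integral gives
$$|\langle\Pi_z\varphi_\rho,\varphi_\sigma\rangle|=\Big(\frac{2\rho\sigma}{\rho^2+\sigma^2}\Big)^{1/2}\exp\Big(-\pi\,\frac{z_1^2+\rho^2\sigma^2z_2^2}{\rho^2+\sigma^2}\Big).\tag{12}$$

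Moyal's formula [13, Theorem 3.2.1] states that
$$\int\langle\Pi_zf_1,g_1\rangle\overline{\langle\Pi_zf,g\rangle}\,dz=\langle f_1,f\rangle\overline{\langle g_1,g\rangle}.$$
Take $f_1=\Pi_wf$ and $g_1=\Pi_wg$, and write $[z,w]=z_1w_2-z_2w_1$. This yields Sussman's identity [22]:
$$\int|\langle\Pi_zf,g\rangle|^2e^{2\pi i[z,w]}dz=\langle\Pi_wf,f\rangle\overline{\langle\Pi_wg,g\rangle}.\tag{13}$$
Thus $p_f(z)=|\langle\Pi_zf,f\rangle|^2$ is its own symplectic Fourier transform, and $p_f\le\int p_f=\|f\|^4$. By Plancherel's theorem,
$$\int|\langle\Pi_zf,g\rangle|^4dz=\int p_f\,p_g.\tag{14}$$

A finite version of this self-duality is used for an inverse theorem by Gross, Nezami and Walter [15]. The next two lemmas follow the usual pattern of profile decompositions [12]: a refined inequality, and then a greedy extraction as in [16].

**Lemma 1.6.** *If $\|f\|,\|g\|\le1$, then*
$$I=\int_{-1}^1\int_{\mathbb R^2}|\langle\Pi_z\delta_af,g\rangle|^4\,dz\,da\lesssim\min(\|f\|_*,\|g\|_*)^{1/3}.$$

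*Proof.* By (14), $I=\int_{-1}^1\int p_f(H_{-a}w)p_g(w)\,dw\,da$, which is symmetric in $f$ and $g$. The Cauchy–Schwarz inequality and self-duality give
$$I^2\le2\int_{-2}^2\int p_f(H_aw)p_f(w)\,dw\,da=2\iint p_f(z)p_f(w)\int_{-2}^2e^{2\pi i[z,H_aw]}\,da\,dz\,dw.$$
The phase is $e^{-a}z_1w_2-e^az_2w_1$. Put $M=|z_1w_2|+|z_2w_1|$. If the two terms of the phase have the same sign, its second derivative has modulus $\gtrsim M$, and van der Corput's lemma [21, Chapter VIII] applies. Otherwise its first derivative has modulus $\gtrsim M$, and we integrate by parts. In both cases the inner integral is $O((1+M)^{-1/2})$.

By symmetry in $z$ and $w$, we may restrict to $|z_1|\le|w_1|$. For $L\ge1$, the region $|z_2w_1|>L$ contributes $O(L^{-1/2})$. For fixed $w$, the remaining $z$ lie in a union of $O(L)$ translates of $Q_\sigma$, where $\sigma=|w_1|$. On any such translate,
$$\begin{aligned}\int_{z_0+Q_\sigma}p_f&\lesssim\int p_f(z)\,p_{\varphi_\sigma}(z-z_0)\,dz&&\text{(by (12))}\\&\le\int p_f\,p_{\varphi_\sigma}&&\text{(by Parseval and self-duality)}\\&=\int|\langle\Pi_z\varphi_\sigma,f\rangle|^4dz\le\|f\|_*^2.&&\text{(by (14) and Moyal)}\end{aligned}$$
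Hence $I^2\lesssim L\|f\|_*^2+L^{-1/2}$. Take $L=\|f\|_*^{-4/3}$. ∎

For $1/2\le\lambda\le2$, write $z^\lambda=(z_1,\lambda z_2)$. A *tube* is a set of the form
$$\{(a,z):|a|\le1,\ z+H_az'-z''\in Q_\sigma\},\qquad z',z''\in\mathbb R^2,\ \sigma>0.$$

**Lemma 1.7.** *For every $\epsilon>0$ there is $\eta>0$ with the following property. Let $S\subset[-1,1]\times\mathbb R^2$ have measure at most one, and meet every tube in measure at most $\eta$. Then for all $f,g\in L_2(\mathbb R)$ and $1/2\le\lambda\le2$,*
$$\int_S|\langle\Pi_{z^\lambda}\delta_af,g\rangle|\,da\,dz\le\epsilon\|f\|\|g\|.$$

*Proof.* Let $\|f\|=\|g\|=1$ and $0<\kappa<1$. Starting from $f$, subtract the projection onto a packet as long as the remainder has inner product of modulus greater than $\kappa$ with some packet. Each step lowers the squared norm by more than $\kappa^2$. We obtain $f=f'+f''$, where $\|f''\|\le1$, $\|f''\|_*\le\kappa$, and $f'$ is a sum of at most $\kappa^{-2}$ packets with coefficients of modulus at most one. In particular $\|f'\|\le2$. Decompose $g=g'+g''$ in the same way.

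By Hölder's inequality and Lemma 1.6, the pairs $(f'',g)$ and $(f',g'')$ contribute $O(\kappa^{1/12})$. For two packets $\Pi_{(z')^\lambda}\varphi_\rho$ and $\Pi_{(z'')^\lambda}\varphi_\sigma$, the integrand equals
$$|\langle\Pi_{w^\lambda}\varphi_{e^a\rho},\varphi_\sigma\rangle|,\qquad w=z+H_az'-z''.$$
By (12), this is at most $\kappa^5$ unless $\rho/\sigma+\sigma/\rho\le C_\kappa$ and $w\in C_\kappa Q_\sigma$. The exceptional set is covered by $C_\kappa'$ tubes. So the whole integral is
$$\lesssim\kappa^{1/12}+\kappa^{-4}(\kappa^5+C'_\kappa\eta).$$
Choose $\kappa$ small, and then $\eta$. ∎

In the next result, the essential point is that $\sigma$ and $z_0$ do not depend on $\lambda$.

**Proposition 1.3.** *For every $0<\epsilon\le1$ there is $\epsilon'>0$ with the following property. Let $\Lambda\subset[1/2,2]$ be an interval, and let $(u_\lambda)$, $(v_\lambda)$ have norm at most one in $L_2(\Lambda;L_2(\mathbb R))$. Suppose that*
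$$\int_\Lambda|\langle\Pi_{z^\lambda}\delta_av_\lambda,u_\lambda\rangle|\,d\lambda\ge\epsilon\tag{15}$$
*for all $(a,z)$ in a set $S\subset[-1,1]\times\mathbb R^2$ of measure at least $\epsilon$. Then there are $\sigma>0$ and $z_0\in\mathbb R^2$ with*
$$\int_\Lambda|\langle u_\lambda,\Pi_{z_0^\lambda}\varphi_\sigma\rangle|^2d\lambda\ge\epsilon'.$$

*Proof.* We may assume $|S|=\epsilon$, so that the integral of (15) over $S$ is at least $\epsilon^2$. By Lemma 1.7, applied with $\epsilon^2/2$, some tube meets $S$ in measure greater than $\eta=\eta(\epsilon)$. Let its parameters be $z',z''$ and $\sigma=e^b$.

Replace $v_\lambda$ by $\delta_{-b}\Pi_{(z')^\lambda}^{-1}v_\lambda$ and $u_\lambda$ by $\delta_{-b}\Pi_{(z'')^\lambda}^{-1}u_\lambda$. This does not affect the form of the conclusion. The measure-preserving substitution $z\mapsto H_{-b}(z+H_az'-z'')$ gives
$$\int_\Lambda\int_{-1}^1\int_{Q_1}|\langle\Pi_{z^\lambda}\delta_av_\lambda,u_\lambda\rangle|\,dz\,da\,d\lambda\ge\epsilon\eta.\tag{16}$$

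Put $q_f(w)=|\langle\Pi_w\varphi_1,f\rangle|^2$, so that $\int q_f=\|f\|^2$. Two applications of (13) and Parseval's identity give
$$\int p_{\varphi_1}(z)|\langle\Pi_zf,g\rangle|^2dz=\int p_{\varphi_1}(w)\langle\Pi_wf,f\rangle\overline{\langle\Pi_wg,g\rangle}\,dw=\int q_f\,q_g .$$
By (12), the vectors $\delta_{-a}\Pi_w\varphi_1$, $|a|\le1$, have inner products bounded by $\exp(-c(a-a')^2|w|^2)$. Schur's test on their Gram kernel therefore gives
$$\int_{-1}^1q_{\delta_af}(w)\,da\lesssim\frac{\|f\|^2}{1+|w|}.$$
Combining the last two displays,
$$\int_{-1}^1\int_{Q_1}|\langle\Pi_{z^\lambda}\delta_af,g\rangle|^2dz\,da\lesssim\|f\|^2\int\frac{q_g(z^\lambda)}{1+|z|}\,dz .$$

From (16) and the Cauchy–Schwarz inequality we get
$$(\epsilon\eta)^2\lesssim\int\frac{q(z)}{1+|z|}\,dz,\qquad q(z)=\int_\Lambda q_{u_\lambda}(z^\lambda)\,d\lambda .$$
Since $\int q\le2$, the region $|z|>L$ contributes at most $2/L$. Taking $L$ large in terms of $\epsilon$, we find $|z_0|\le L$ with $q(z_0)\ge\epsilon'$. ∎

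### 1.4. The Structure of Stable Frames.

We now turn an arbitrary sparse function into a curvelet. Each modification is an average of affine images of the previous function, so (2) controls its coefficient norm.

**Proposition 1.4.** *Let the frame $\mathcal U$ satisfy (S1), and satisfy (S2) at the scale $n$. Then there are $0<\tau\le\pi/4$ and an amplitude window $W$ with $\int|W|^2r\,dr=1$ such that*
$$\big|\gamma[(\tau r\partial_r)^kW,\tau]\big|_n\le C_k\qquad(k\ge0),\tag{17}$$
*where the constants $C_k$ do not depend on $n$.*

*Proof.* Call $f\neq0$ *sparse* if $|f|_n\lesssim\|f\|$. Split $g_n$ with a fixed finite smooth partition of unity in frequency, keep the largest piece, and rotate, dilate and normalize it. By (2), this gives a sparse unit vector $u$ with spectrum in $\{|\xi-1|\le1/10\}$. Let $\chi$ be an amplitude window equal to one on $[3/4,3/2]$.

*Step 1. Finding the aperture.* For $\lambda\in\Lambda=[9/10,11/10]$, put $f_\lambda(s)=\lambda^{1/2}\hat f(\lambda,\lambda s)$. Then $\langle f,u\rangle=\int_\Lambda\langle f_\lambda,u_\lambda\rangle\,d\lambda$. The matrices $A_{a,t}\xi=(\xi_1,t\xi_1+e^a\xi_2)$ act by
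$$(T_\beta D_{A_{a,t}}f)_\lambda=e^{-2\pi i\lambda\beta_1}\,\Pi_{(t,\lambda\beta_2)}\,\delta_af_\lambda.\tag{18}$$
For $|a|,|t|\le1$ and $A=A_{a,t}$, consider
$$h(\zeta,a,t,\beta)=|\langle T_\beta D_AD_\zeta u,u\rangle|=|\langle T_{A^T\beta}D_\zeta u,D_A^{-1}u\rangle|.$$
The spectrum of $D_A^{-1}u$ lies in $\mathcal C_4$, so $h$ vanishes unless $\zeta\in\mathcal C_8$. Integrating in all variables, (3) gives $\int h^2\gtrsim1$, while (11) with generator $u$ gives $\int h\lesssim1$. Hence $\int_{\{h\ge\epsilon\}}h^2\gtrsim1$ for a fixed $\epsilon>0$.

Let $S_\zeta\subset[-1,1]\times\mathbb R^2$ be the set on which (15) holds with $v=D_\zeta u$. By (18), $h\ge\epsilon$ implies $(a,t,\beta_2)\in S_\zeta$. Plancherel's theorem in $\beta_1$ gives
$$\int h^2d\beta_1\le m(\zeta):=\int_\Lambda\|(D_\zeta u)_\lambda\|^2\|u_\lambda\|^2d\lambda .$$
Thus $\int_{\mathcal C_8}|S_\zeta|\,m(\zeta)\,d\zeta\gtrsim1$. The function $\xi\mapsto\int_{\mathcal C_8}|\widehat{D_\zeta u}(\xi)|^2d\zeta$ is bounded by $c_u$ and supported in $\mathcal C_{16}$, so $\int_{\mathcal C_8}m\lesssim1$. Therefore $|S_\zeta|\gtrsim1$ for some $\zeta$.

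Proposition 1.3 now provides $\sigma>0$ and $z_0=(t_0,x_0)$. Each $u_\lambda$ is supported in $[-1,1]$, and $\varphi_\sigma(s)^2\lesssim(\sigma+|s|)^{-1}$, so necessarily $\sigma+|t_0|\lesssim1$. Replace $u$ by $(T_{(0,x_0)}D_{A_{0,t_0}})^{-1}u$. This is still a sparse unit vector, each $u_\lambda$ is supported in a fixed interval $[-C,C]$, and
$$F(\lambda)=\langle u_\lambda,\varphi_\sigma\rangle\quad\text{satisfies}\quad\int_\Lambda|F|^2\asymp1.$$

*Step 2. Separating the variables.* Let $\sigma'=\min(\sigma,1/10)\asymp\sigma$. Define $u'$ by $u'_\lambda(s)=F(\lambda)V_{\sigma'}(s)$, with $\widehat{u'}=0$ for $\xi_1\notin\Lambda$. Since $F(\lambda)=\int u_\lambda(s-t)\varphi_\sigma(s-t)\,dt$ for every $s$,
$$\widehat{u'}=\int_{|t|\le C+1}m_t\,\widehat{D_{A_{0,t}}u}\,dt,\qquad m_t(\xi)=\chi(\xi_1)V_{\sigma'}(\xi_2/\xi_1)\,\varphi_\sigma(\xi_2/\xi_1-t).$$
In the variables $(\xi_1,\xi_2/\sigma)$, the multiplier $m_t$ is supported in a fixed ball and has $C^2$-norm $\lesssim\sigma^{-1}(1+|t|/\sigma)^{-2}$. So $\int\|m_t\|_{\mathbb A}\,dt\lesssim1$, and $u'$ is sparse by (2).

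Normalize $u'$. Its spectrum lies in $\{\xi_1\in\Lambda,\ |\xi_2|\le\sigma'\xi_1\}$, and differentiation in $\xi_2$ gives
$$\|x_2u'\|\lesssim1/\sigma.\tag{19}$$

*Step 3. Localizing in space.* Let $B\xi=(\xi_1+\xi_2,\xi_2)$, so that $D_Bu'(x)=u'(x_1,x_1+x_2)$. By (3), and by (11) with generator $u'$, there are $\beta\in\mathbb R^2$ and $\zeta\in\mathcal C_4$ such that
$$|\langle D_Bu',T_\beta D_\zeta u'\rangle|\ge\epsilon_1,$$
with a fixed $\epsilon_1>0$. The two spectra must meet, so $|\arg\zeta|\le1/9+1/10<\pi/8$.

By (19), each of the two functions has norm at most $\epsilon_1/4$ outside a strip of width $O(1/\sigma)$. The strips have directions $(1,-1)$ and $\zeta$, so they cross at an angle of at least $\pi/8$. Their intersection has diameter $O(1/\sigma)$, and on it $D_Bu'$ has norm at least $\epsilon_1/2$. Consequently $u'$ has a translate $u''$ for which
$$g=u''\,\mathbf 1_{\{|x|\le C/\sigma\}}\quad\text{satisfies}\quad\|g\|\gtrsim1.$$

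*Step 4. Passing to polar coordinates.* For $z\in\mathbb C$, put $b(z)=V(\operatorname{Re}z)V(\operatorname{Im}z)/\|V\|_{L_1}^2$. Let $\tau=\kappa\sigma'$ with $0<\kappa\le1$, and set
$$G(\xi)=\int_{\mathbb C}\widehat{u''}(e^{\tau z}\xi)\,b(z)\,dz.$$
This function is smooth and supported in $\{3/4\le r\le3/2,\ |\omega|\le2\sigma'\}$. Moving the substitutions $\xi\mapsto e^{\tau z}\xi$ onto $\hat g$, we find
$$\big|\langle G,\hat g\rangle-\|g\|^2\big|=|\langle G-\widehat{u''},\hat g\rangle|\lesssim\tau\big(\|\hat g\|+\|\nabla\hat g\|\big)\lesssim\kappa.$$
Fix $\kappa$ small enough that $\|G\|\gtrsim1$. Then some ray satisfies $\int|G(re^{i\omega_0})|^2r\,dr\gtrsim1/\tau$. After rotating $u''$, we may assume $\omega_0=0$.

Put $W(r)=\tau^{1/2}G(r)$ for $r>0$, so that $\int|W|^2r\,dr\gtrsim1$. Let $b_k=(-\partial/\partial\operatorname{Re}z)^kb$. For $\xi=re^{i\omega}$, the substitution $z\mapsto z+i\omega/\tau$ gives
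$$(\tau r\partial_r)^kW(r)\,V_\tau(\omega)=\int_{|z|\le3}\widehat{u''}(e^{\tau z}\xi)\,\Big[\chi(r)V(\omega/\tau)\,b_k(z+i\omega/\tau)\Big]dz.$$
By Lemma 1.3, the bracket has $\mathbb A$-norm at most $C_k$. So (17) follows from (2). Normalizing $W$ preserves these bounds. ∎

**Theorem 1.1** (Classification of Stable Frames). *A frame of $L_2(\mathbb R^2)$ satisfies (S1) and (S2) if and only if it is equivalent to an admissible curvelet frame. The aspect ratio $(\tau_n)$ is determined up to bounded factors. A frame which is stable at fine scales is equivalent at fine scales to an admissible curvelet frame.*

*Proof.* Stability depends only on the equivalence class of the coefficient norm, so sufficiency is Proposition 1.1.

Let $\mathcal U$ be stable, and take $(W_n,\tau_n)$ from Proposition 1.4. By Proposition 1.2, $\mathcal U$ is equivalent to the frame generated by $\gamma_n=\gamma[W_n,\tau_n]$. To check (6), write $\gamma_n^k=\gamma[W_n^{[k]},\tau_n]$. For $|n-m|\le j$,
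$$\begin{aligned}\Delta(\tau_m,\tau_n)\,\nu(W_m^{[l]},W_n^{[k]})&\lesssim\mathcal N(\gamma_m^l,\gamma_n^k)&&\text{(by (8))}\\&\lesssim\mathcal N_{128}(\gamma_m^l,\gamma_n)\,\mathcal N_{32}(\gamma_n^k,\gamma_n)&&\text{(by Lemma 1.5)}\\&\lesssim|\gamma_m^l|_n\,|\gamma_n^k|_n&&\text{(by (11))}\\&\le C_{j,k,l}.&&\text{(by (2) and (17))}\end{aligned}$$
Since $\Delta\ge1$, this is the second condition in (6). The case $k=l=0$, together with (7), gives $\Delta(\tau_{n+1},\tau_n)\lesssim1$, which is the first.

Suppose $(W_n',\tau_n')$ gives another admissible frame equivalent to $\mathcal U$. Its generators satisfy $|\gamma_n'|_n\lesssim1$ by Proposition 1.1. Then (7), (8) and (11) give $\Delta(\tau'_n,\tau_n)\lesssim\mathcal N(\gamma_n',\gamma_n)\lesssim1$.

If $\mathcal U$ is stable at fine scales, make the construction for $n\ge0$, and put $(W_n,\tau_n)=(W_0,\tau_0)$ for $n<0$. This sequence is admissible. By (2), $|\gamma_n|_n\lesssim1$ for $n\ge-3$, so Proposition 1.2 applies. ∎

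*Remark 1.4.* Condition (S2) cannot be omitted. If $\tau$ and $\tau'$ are not comparable, the union of $\Gamma_\tau$ and $\Gamma_{\tau'}$ satisfies (S1). If it also satisfied (S2), Proposition 1.2 would make $\Gamma_\tau$ and $\Gamma_{\tau'}$ equivalent, contradicting uniqueness.

*Remark 1.5.* Theorem 1.1 settles the angular structure and reduces the radial structure to the one-dimensional condition (6). We do not enumerate the solutions of (6). Section 2 identifies the most efficient ones for points and edges.

## 2. APPROXIMATION BY STABLE FRAMES

Throughout this section, $\Gamma$, $\gamma_n$, $W_n$ and $\tau_n$ are associated with $\mathcal U$ by Theorem 1.1.

### 2.1. Coefficient Spaces.

In [2] and [1], smoothness spaces are described by norms of curvelet coefficients. For tight stable frames with sparse elements, the equivalence in Theorem 1.1 extends to all exponents $p\ge1$. We make no claim for $p<1$.

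**Proposition 2.1.** *Let $\mathcal U$ be a stable tight frame with $\sup_y\|u_y\|_{\mathcal U}<\infty$. For $f\in L_2(\mathbb R^2)$, the coefficients of $f$ in $\mathcal U$ and in $\Gamma$ have comparable $L_p$-norms for $1\le p\le\infty$. The same holds for the Lorentz norms $L_{p,q}$ with $1<p<\infty$ and $0<q\le\infty$.*

*Proof.* Denote the elements of $\Gamma$ by $g_\iota$, and the level of $\iota$ by $n=n(\iota)$. By tightness, the $\Gamma$-coefficients are obtained from the $\mathcal U$-coefficients by a fixed multiple of the kernel $\langle u_y,g_\iota\rangle$. By (3), applied at each level to $f$ and $P_nu_y$, the kernel $c_{\gamma_n}^{-1}\langle P_ng_\iota,u_y\rangle$ performs the reverse passage.

For both kernels, the absolute integral in $y$ is $\lesssim\|g_\iota\|_{\mathcal U}\lesssim1$. The absolute integral in $\iota$ is $\lesssim\|u_y\|_\Gamma\asymp\|u_y\|_{\mathcal U}\lesssim1$. Schur's test and real interpolation finish the proof. ∎

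**Corollary 2.1.1.** *Let $\mathcal U$ be a stable orthonormal basis, $0<s<1/2$, and $1/p=s+1/2$. The best $N$-term $L_2$-error of $f\in L_2(\mathbb R^2)$ in $\mathcal U$ is $O(N^{-s})$ if and only if the $\Gamma$-coefficients of $f$ belong to $L_{p,\infty}$.*

*Proof.* For an orthonormal basis, $\|u_y\|_{\mathcal U}=1$, and this rate is equivalent to having coefficients in $\ell_{p,\infty}$; see DeVore [7, §5]. ∎

### 2.2. Points and Edges.

Let $\psi_t=\gamma[W_\circ,t]$. The function $D_{2^n}\psi_t$ models one frequency band of a straight edge, of width $2^{-n}$ and length $2^{-n}/t$. For $t=\pi/4$ it models a point. A unit vector with $N$ equal coefficients in an orthonormal basis has squared coefficient norm $N$. We therefore define the *point cost* and the *edge cost* (per unit of rescaled length) by
$$\mathsf P_n=|\psi_{\pi/4}|_n^2,\qquad\mathsf E_n=\limsup_{t\to0}\,t\,|\psi_t|_n^2 .$$

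**Lemma 2.1.** *Let $\mathcal U$ be stable, and put $M_n=\|W_n\|_{\mathbb A}$. Then $M_n\gtrsim1$, and*
$$|\psi_t|_n\asymp M_n\,\Delta(t,\tau_n)\qquad(n\in\mathbb Z,\ 0<t\le\pi/4).\tag{20}$$
*If $\mathcal U$ is stable at fine scales, this holds for $n\ge0$.*

*Proof.* We have $M_n\ge\|W_n\|_\infty\gtrsim1$, and $|\psi_t|_n\asymp\mathcal N(\psi_t,\gamma_n)$ by (11). By (7), $\nu(W_\circ,W_n)\gtrsim M_n$, so (8) gives the lower bound.

By (9), $\mathcal N(\psi_t,\gamma_n)\lesssim\Delta(t,\tau_n)\sum_{l\le6}\|W_n^{[l]}\|_{\mathbb A}$. Finally, (7) and (6) give $\|W_n^{[l]}\|_{\mathbb A}\lesssim\nu(W_n,W_n^{[l]})M_n\lesssim M_n$. ∎

Thus $\tau_n$ can be read off the frame: up to constants, it is the value of $t$ minimizing $|\psi_t|_n$. Also, the standard frame $\Gamma_\tau$ represents every $D_{2^n}\psi_t$ at least as sparsely as $\mathcal U$ does, up to a constant.

**Theorem 2.1** (Characterization of Standard Curvelets). *Every stable frame $\mathcal U$ satisfies*
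$$\mathsf P_n\,\mathsf E_n\gtrsim1\qquad(n\in\mathbb Z).$$
*For such a frame, the following are equivalent:*

1. $\sup_n\mathsf P_n\mathsf E_n<\infty$.
2. $\sup_n\inf_t|\psi_t|_n<\infty$.
3. *$\mathcal U$ is equivalent to a standard curvelet frame.*

*Proof.* By (20),
$$\mathsf P_n\asymp M_n^2/\tau_n,\qquad\mathsf E_n\asymp M_n^2\tau_n,\qquad\inf_t|\psi_t|_n\asymp M_n.$$
This proves the inequality, and shows that each of the first two conditions means $\sup_nM_n<\infty$. In that case $|\psi_{\tau_n}|_n\lesssim1$, and Proposition 1.2 with $g_n=\psi_{\tau_n}$ shows that $\mathcal U$ is equivalent to $\Gamma_\tau$. The third condition implies the second by Proposition 1.1. ∎

In particular, the freedom in the amplitude windows of Theorem 1.1 is needed. The wave packets of Remark 1.3 have $M_n\asymp\rho_n^{-1/2}$, so they are not equivalent to standard curvelets when $\inf_n\rho_n=0$.

### 2.3. The Parabolic Law.

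Coefficient decay of order $N^{-3/2}$ underlies the squared error $N^{-2}$ which Candès and Donoho [5] obtain, up to logarithms, for curved edges. Schäfer [19] uses a disc to show that, among curvelets with power-law aspect ratios, only the parabolic ones can reach this rate by thresholding. The next theorem gives a uniqueness statement among all discrete stable frames. Let $\mathbb B$ be the unit disc.

**Theorem 2.2.** *Let $\mathcal U$ be a discrete frame which is stable at fine scales. Suppose that the $N$-th largest modulus of a coefficient of $T_\beta\mathbf 1_{\mathbb B}$ is at most $CN^{-3/2}$, for all $N\ge1$ and $\beta\in\mathbb R^2$. Then $\mathcal U$ is equivalent at fine scales to the standard curvelet frame with aspect ratio $t_n=\frac\pi4\min(1,2^{-n/2})$.*

*Proof.* The difference $T_\beta\mathbf 1_{\mathbb B}-\mathbf 1_{\mathbb B}$ has $L_2$-norm $\lesssim|\beta|^{1/2}$, and its coefficients have the same decay. Estimate the $N$ largest by the Cauchy–Schwarz inequality, and the rest by their decay:
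$$\|T_\beta\mathbf 1_{\mathbb B}-\mathbf 1_{\mathbb B}\|_{\mathcal U}\lesssim\inf_{N\ge0}\big(N^{1/2}|\beta|^{1/2}+(N+1)^{-1/2}\big)\lesssim|\beta|^{1/4}.$$
The operator $P_n$ is convolution with a rescaled Schwartz function of mean zero. Hence $\|P_n\mathbf 1_{\mathbb B}\|_{\mathcal U}\lesssim2^{-n/4}$.

Let $R=2^n$ be large, and put $f=R^{-1/2}P_0\mathbf 1_{R\mathbb B}$. Then $D_Rf=R^{1/2}P_n\mathbf 1_{\mathbb B}$, so (11) gives
$$\mathcal N(f,\gamma_n)\lesssim R^{1/4}.\tag{21}$$
We bound the left-hand side from below in two ways.

First, $\hat f(\xi)=F(|\xi|)$ with $F(r)=R^{1/2}\phi(r)J_1(2\pi Rr)/r$. By the asymptotic expansion of the Bessel function [17, §10.17], $F(r)=\operatorname{Re}(e^{2\pi iRr}a_R(r))$. Here the $a_R$ are supported in $[1/2,2]$, are bounded in $C^2$, and satisfy $|a_R(r)|\to\pi^{-1}r^{-3/2}|\phi(r)|$. So $\|F\|_{\mathbb A}\lesssim1$ and $\|F\|\asymp1$. Restricting to a ray on which $V_{\tau_n}$ is maximal, Lemma 1.3 and (7) give
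$$\mathcal N(f,\gamma_n)\gtrsim\tau_n^{-1/2}\nu(F,W_n)\gtrsim\tau_n^{-1/2}M_n.\tag{22}$$

Second, $|f(x)|\lesssim R^{-1/2}(1+||x|-R|)^{-2}$. Hence the integral of $|f|^2$ over any disc of radius $\rho$ is $\lesssim\rho/R$. By (6) and (7), $\|W_n^{[1]}\|\lesssim1$, so $\|(1+\tau_n|x|)\gamma_n\|\lesssim1$. For $\zeta\in\mathcal C_4$, it follows that
$$|\langle f,T_\beta D_\zeta\gamma_n\rangle|^2\lesssim\int\frac{|f(x)|^2}{(1+\tau_n|x-\beta|)^2}\,dx\lesssim\frac1{R\tau_n}.$$
By (3), these coefficients have square integral $\asymp1$. Therefore
$$\mathcal N(f,\gamma_n)\gtrsim(R\tau_n)^{1/2}.\tag{23}$$

From (21) and (23), $\tau_n\lesssim R^{-1/2}$. From (21) and (22), $M_n^2\lesssim R^{1/2}\tau_n$. Since $M_n\gtrsim1$, we conclude that $M_n\asymp1$ and $\tau_n\asymp2^{-n/2}$ for all large $n$. By (20) and (2), $|\psi_{t_n}|_n\lesssim1$ for all $n\ge-3$, and Proposition 1.2 completes the proof. ∎
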